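# Sub-Packetization of MSR Codes and Helper Load via Exact Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum storage regenerating (MSR) codes repair a failed storage node with the least possible traffic, but they split each node into many symbols. For $k$ data nodes and $r$ parity nodes, the best constructions use about $r^{k/r}$ symbols per node. Alrabiah and Guruswami (2019) proved that $\exp(\Omega(k/r))$ symbols are necessary, and left open whether the base of the exponential must grow with $r$. We show that it must.

First, every linear MSR code, over any field, has sub-packetization $\ell\ge r^{\frac12\lceil (k-1)/r\rceil}$. Hence the optimum is $r^{\Theta(\lceil k/r\rceil)}$, with absolute constants in the exponent. Second, in a sufficiently long MDS code with $\ell=r^\tau$ and $\tau\ge1$, a fraction $\Omega(1/(r\tau))$ of the helpers must send more than their optimal share. This matches known constructions up to a constant factor. The proofs impose invariance constraints one at a time and measure the surviving maps along a flag of subspaces.

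**Keywords:** regenerating codes, sub-packetization, invariant subspaces, submodularity

## 1 Introduction

A maximum distance separable (MDS) code stores a file on $n=k+r$ nodes so that any $k$ nodes determine it. Each node holds $\ell$ field symbols, and $\ell$ is called the *sub-packetization*. Rebuilding one node from the others requires downloading at least $(n-1)\ell/r$ symbols (Dimakis et al., 2010). MSR codes meet this *cut-set bound*: every helper sends $\ell/r$ symbols.

How large must $\ell$ be for this to be possible? The answer sets the smallest file that the code can store. At rates up to about $1/2$, the value $\ell=r$ suffices (Rashmi et al., 2011). At high rates, all known codes need roughly $r^{k/r}$ symbols or more.

### 1.1 Our Contributions

**Settling the base of the exponential.** The strongest general lower bound known to us is that of Alrabiah and Guruswami (2019):

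$$\ell\ \ge\ \Big(\frac{r^2}{r^2-r+1}\Big)^{(k-1)/2}. \tag{1}$$

The right side is at most $e^{k/(2r)}$, so the bounds on $\log\ell$ differ by a factor of order $\log r$. At a fixed rate $k/n$, (1) stays bounded as $n$ grows. It therefore allows $\ell=O(n)$ at every fixed rate. Our first result removes the $\log r$ gap.

**Theorem 1.1** (Informal version of Theorem 4.2). *The smallest sub-packetization of a linear MSR code is $r^{\Theta(\lceil k/r\rceil)}$, uniformly over $k,r\ge2$.*

**Helper load at small sub-packetization.** One can reduce $\ell$ by letting a few helpers send more than $\ell/r$ symbols. Our second result determines how many such helpers are needed.

**Theorem 1.2** (Informal version of Theorem 4.4). *In a sufficiently long MDS code with $\ell\ge r$, an average repair overloads a fraction $\Omega(1/(r\log_r\ell))$ of its helpers.*

**Tools and ideas.** Our argument parallels the principle behind the subset selection algorithm of Soleymani, Tahmasebi, Jaillet and Jegelka (2026). They impose exact invariances one at a time and bound the number of informative constraints by the dimension that these remove. Transformations matter only through their action on the space under observation, so the group they generate never has to be understood.

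An MSR code supplies $k-1$ informative invariance constraints on $\ell\times\ell$ matrices. Charging one dimension to each gives only $k-1\le\ell^2$. We also let the space under observation vary. Restricted to a suitable subspace of relative dimension $1/r$, each constraint divides the surviving dimension by at least $r$. The new step is a flag of subspaces that adds up these local gains, even when the subspaces involved intersect trivially.

The proof of the second theorem resembles the rejection sampling that the same authors use for symmetry discovery. We sample nodes, discard those that fail an exactness test, and apply the exact bound to the rest.

## 2 Related Work

Wang, Tamo and Bruck (2016) constructed codes with $k=(r+1)\log_r\ell$ and optimal repair of the data nodes. Ye and Barg (2017), and independently Sasidharan, Vajha and Kumar (2016), achieved $\ell=r^{\lceil n/r\rceil}$ with optimal repair of all nodes. The smallest general value known to us is $\ell=r^{\lceil n/(r+1)\rceil}$; see Li, Wang, Hu and Ye (2024).

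The lower bounds rest on a reduction to invariant subspaces due to Tamo, Wang and Bruck (2014). Lemma A.2 is their reduction, reproved in the form we need. Goparaju, Tamo and Calderbank (2014) used it to show $k=O(r\log^2\ell)$. Bounds with base $r$ were known for *optimal-access* codes, whose helpers send uncoded symbols (Tamo et al., 2014; Balaji and Kumar, 2018). Those proofs find a coordinate vector lying in many repair subspaces, and general repair subspaces need not have such a common vector.

The closest work is Alrabiah and Guruswami (2019). They introduced the chain of matrix spaces $\mathcal A_t$ used below and obtained (1) by showing that $\dim\mathcal A_t$ decays geometrically. Our inequality (3) is a local form of their argument. What we add is its restriction to arbitrary subspaces, the flag, and the weighted potential. Replacing two subspaces by their sum and intersection is the standard uncrossing step for submodular functions (see Lovász, 1983).

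Guruswami and Rawat (2017) constructed MDS codes with $\ell=r^\tau$, for integer $\tau\ge1$, whose repair traffic is within a factor $1+1/\tau$ of the cut-set bound. A fraction $O(1/(r\tau))$ of their helpers send more than $\ell/r$ symbols. Theorem 4.4 is a converse to this trade-off.

## 3 Problem Statement

**Codes and repair.** Let $\mathbb F$ be any field. An $(n,k,\ell)$ *MDS code* is a linear subspace of $(\mathbb F^\ell)^n$ whose projection onto any $k$ nodes is bijective. We assume $k\ge2$ and $r=n-k\ge2$.

A *linear repair scheme* for node $i$ consists of matrices $R_{i,j}\in\mathbb F^{b_{ij}\times\ell}$, for $j\ne i$, such that the vectors $R_{i,j}c_j$ determine $c_i$ for every codeword $c$. The decoder can then be taken linear. The matrices may depend on both $i$ and $j$.

We call the pair $(i,j)$ *overloaded* if $b_{ij}>\ell/r$. A code is *MSR* if its nodes have repair schemes with no overloaded pair. Let $\ell^\star(k,r)$ be the least sub-packetization of an MSR code over any field.

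**Invariant subspaces.** Let $V=\mathbb F^\ell$. A sequence of subspaces $H_1,\dots,H_m\subseteq V$ is *$r$-spread* if for each $t$ there are maps $\Phi_{t,1},\dots,\Phi_{t,r}\in\operatorname{End}(V)$ with two properties:

- **(Invariance)** $\Phi_{t,a}H_i\subseteq H_i$ for all $i<t$ and all $a$.
- **(Independence)** The map $H_t^{\,r}\to V$ given by $(v_1,\dots,v_r)\mapsto\sum_a\Phi_{t,a}v_a$ is injective.

By Lemma A.2, an MSR code yields an $r$-spread sequence of $k-1$ subspaces of dimension $\ell/r$. Our task is to bound the length of such a sequence.

## 4 Main Results

We first treat codes that meet the cut-set bound, and then codes with overloaded helpers. Complete proofs are in Appendix B.

### 4.1 Sub-Packetization under Optimal Repair

The following procedure is used only in the analysis. It maintains the maps that satisfy the constraints seen so far, together with a decreasing flag.

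> **Algorithm 1: Sequential Constraints with a Counting Flag**
>
> **Input:** subspaces $H_1,\dots,H_m$ and a nonzero subspace $X$ of $V$.
>
> 1. Set $\mathcal A_0=\operatorname{End}(V)$, $F^0_0=X$, and $F^0_j=0$ for $j\ge1$.
> 2. For $t=1,\dots,m$, set $F_0^t=X$ and
> $$\mathcal A_t=\{\psi\in\mathcal A_{t-1}:\psi H_t\subseteq H_t\},\qquad F^t_j=F^{t-1}_j+\big(F^{t-1}_{j-1}\cap H_t\big)\quad(j\ge1).$$
> 3. Return the *depth* $h=\max\{j:F^m_j\ne0\}$.

If $X=V$ and the $H_i$ are coordinate subspaces, then $F_j^t$ is spanned by the coordinate vectors lying in at least $j$ of $H_1,\dots,H_t$. The recursion extends this count to subspaces that have no common basis.

**Proposition 4.1.** *If $H_1,\dots,H_m$ is $r$-spread, then for every nonzero subspace $X\subseteq V$ the depth satisfies*

$$\sum_{t=1}^m\dim(X\cap H_t)\le h\dim X\qquad\text{and}\qquad r^h\le\ell\dim X .$$

*In particular, if every $H_t$ has dimension $\ell/r$, then $m\le r\lfloor2\log_r\ell\rfloor$.*

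**Theorem 4.2.** *Every $(k+r,k,\ell)$ MSR code satisfies*

$$\ell\ \ge\ r^{\frac12\lceil (k-1)/r\rceil}.$$

*Consequently, for all $k,r\ge2$,*

$$\frac12\Big\lceil\frac{k-1}{r}\Big\rceil\ \le\ \log_r\ell^\star(k,r)\ \le\ \Big\lceil\frac{k-1}{r+1}\Big\rceil+1. \tag{2}$$

The upper bound in (2) is the known construction cited in Section 2.

**Proof sketch for Proposition 4.1.** Step $t$ increases $\sum_{j\ge1}\dim F_j$ by exactly $\dim(X\cap H_t)$. This gives the first inequality.

For the second, let $f_t(U)$ be the dimension of the space of restrictions $\{\psi|_U:\psi\in\mathcal A_t\}$. Invariance and independence give

$$f_{t-1}(U)\ \ge\ f_t(U)+(r-1)f_t(U\cap H_t). \tag{3}$$

By submodularity, the last term pays for moving $F_j\cap H_t$ up one level of the flag. As a result, the potential

$$\Psi_t=f_t(X)+(r-1)\sum_{j\ge1}r^{j-1}f_t(F_j^t)$$

never increases. It starts at $\ell\dim X$. It ends at no less than $r^h$, because the identity map satisfies every constraint.

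**Remark 4.3.** When $X$ is a line, Proposition 4.1 says that a nonzero vector lies in at most $\log_r\ell$ of the subspaces. This is the fact behind the optimal-access bounds. The choice $X=V$ gives Theorem 4.2.

### 4.2 Fixed Rates and Rate–Sub-Packetization Trade-offs

Theorem 4.2 improves on (1) for every $r\ge2$. For $r=2$ we have $4/3<\sqrt2$, and for $r\ge3$,

$$\frac{r^2}{r^2-r+1}<1+\frac1r<e^{1/r}<r^{1/r}.$$

At a fixed rate $R=k/n\in(0,1)$, as $n\to\infty$, (2) gives

$$n^{\frac{R}{2(1-R)}-o(1)}\ \le\ \ell^\star\ \le\ n^{\lceil 1/(1-R)\rceil}.$$

Thus the degree of the polynomial is of order $1/(1-R)$ as $R\to1$. Already $k\ge2r+2$ forces $\ell\ge r^{3/2}$, so linear sub-packetization is impossible at any fixed rate above $2/3$.

The lower bound also covers repair from fewer helpers. Suppose that any $d$ nodes can repair any other by sending $\ell/s$ symbols each, where $s=d-k+1\ge2$. Keeping only $d+1$ nodes gives a $(k+s,k,\ell)$ MSR code. Hence $\ell\ge s^{\frac12\lceil (k-1)/s\rceil}$.

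### 4.3 Helper Load at Small Sub-Packetization

We now allow arbitrary linear repair schemes. If few pairs are overloaded, random sampling finds a large set of nodes among which none is.

> **Algorithm 2: Sampling Nodes with Optimal Repair**
>
> **Input:** a repair scheme for every node, and an integer $q\le k-1$.
>
> 1. Draw a uniformly random sequence of $r+1+q$ distinct nodes.
> 2. Let $P$ be the first $r$ nodes, $z$ the next node, and $T_0$ the last $q$ nodes.
> 3. Reject $i\in T_0$ if $(i,j)$ is overloaded for some other sampled node $j$.
> 4. Return $P$, $z$, and the set $T$ of nodes of $T_0$ that were not rejected.

**Theorem 4.4.** *Consider an $(n,k,\ell)$ MDS code with $\tau=\log_r\ell\ge1$ and $k\ge4r\tau+1$. For any choice of linear repair schemes, the fraction $\delta$ of the $n(n-1)$ ordered pairs that are overloaded satisfies*

$$\delta\ \ge\ \frac1{10r\tau}.$$

*If, in addition, each helper sends either $\ell/r$ or $\ell$ symbols, then the average repair traffic is at least $1+\frac1{20\tau}$ times the cut-set bound.*

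For integer $\tau$, the codes of Guruswami and Rawat (2017) show that the bound on $\delta$ is tight up to a constant factor.

**Scope of the results.** The theorems concern linear codes with linear repair. They place no restriction on the field or on how many symbols a helper reads.

We do not determine the leading constant in (2), where a factor of about two remains. The inequality $r^h\le\ell^2$ can itself be an equality. In $\mathbb F^r$, take the $r$ coordinate lines followed by the all-ones line. This sequence is $r$-spread, using matrix units for the first $r$ lines and coordinate projections for the last. Its depth for $X=V$ is $2$.

Theorem 4.4 counts overloaded helpers. It does not give a tight bound on total traffic when helpers may exceed $\ell/r$ only slightly.

## 5 Conclusion

The optimal sub-packetization of linear MSR codes is $r^{\Theta(\lceil k/r\rceil)}$. Allowing helpers to send coded symbols therefore saves at most a constant factor in $\log\ell$ over optimal-access codes. The same dimension count gives the order of the number of overloaded helpers in long codes with smaller $\ell$.

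It remains open whether the bound $m\le2r\log_r\ell$ can be lowered to $(r+1)\log_r\ell$, the value attained by Wang, Tamo and Bruck (2016).

## Appendix A. Preliminaries on Subspaces and Repair

For a linear space $\mathcal A\subseteq\operatorname{End}(V)$ and a subspace $U\subseteq V$, write $\mathcal A|_U=\{\psi|_U:\psi\in\mathcal A\}\subseteq\operatorname{Hom}(U,V)$.

**Lemma A.1** (Submodularity). *The function $f(U)=\dim\mathcal A|_U$ satisfies*

$$f(U+W)+f(U\cap W)\le f(U)+f(W).$$

*Proof.* Put $N(U)=\{\psi\in\mathcal A:\psi|_U=0\}$, so that $f(U)=\dim\mathcal A-\dim N(U)$. We have $N(U+W)=N(U)\cap N(W)$ and $N(U\cap W)\supseteq N(U)+N(W)$. Therefore

$$\dim N(U+W)+\dim N(U\cap W)\ge\dim N(U)+\dim N(W).\qquad\blacksquare$$

**Lemma A.2** (After Tamo, Wang and Bruck, 2014). *Let $P$, $\{z\}$ and $T$ be disjoint sets of nodes of an $(n,k,\ell)$ MDS code, with $|P|=r$. Suppose that each $i\in T$ has a linear repair scheme with $b_{ij}\le\ell/r$ for all $j\in(P\cup\{z\}\cup T)\setminus\{i\}$. Then $\mathbb F^\ell$ contains an $r$-spread sequence of $|T|$ subspaces of dimension $\ell/r$.*

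*Proof.* **Step 1: Encoding matrices.** Label $P=\{1,\dots,r\}$ and put $T^+=T\cup\{z\}$. The contents of the $k$ nodes outside $P$ can be chosen freely. Set those outside $T^+$ to zero. Then

$$c_a=\sum_{u\in T^+}C_{a,u}c_u\qquad(a\in P)$$

for some $\ell\times\ell$ matrices $C_{a,u}$. Each $C_{a,u}$ is invertible. Otherwise a kernel vector would give a nonzero codeword that vanishes at $a$ and at the $k-1$ nodes outside $P\cup\{u\}$, contradicting the MDS property.

**Step 2: Alignment.** Fix $i\in T$. On these codewords its decoder has the form

$$c_i=\sum_{a\in P}D_aR_{i,a}c_a+\sum_{u\in T^+\setminus\{i\}}D_uR_{i,u}c_u .$$

Let $D=[D_1\ \cdots\ D_r]$, and let $M_u$ be the vertical stack of the blocks $R_{i,a}C_{a,u}$ for $a\in P$. The matrix $M_u$ has $\sum_{a\in P}b_{ia}\le\ell$ rows. Comparing coefficients gives

$$DM_i=I_\ell,\qquad DM_u=-D_uR_{i,u}\quad(u\ne i).$$

The first identity forces $b_{ia}=\ell/r$ for each $a\in P$, and it makes $D$ and $M_i$ invertible. In particular, each $R_{i,a}$ has rank $\ell/r$. The second identity then gives $\operatorname{rank}M_u\le\ell/r$ for $u\neq i$. Every block of $M_u$ already has rank $\ell/r$, so all its blocks have the same row space.

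Put $L_{i,a}=\operatorname{im}R_{i,a}^\top$ and $B_{a,u}=C_{a,u}^\top$. We have shown that

$$\bigoplus_{a\in P}B_{a,i}L_{i,a}=\mathbb F^\ell,\qquad B_{a,u}L_{i,a}\text{ does not depend on }a\quad(u\in T^+\setminus\{i\}). \tag{4}$$

**Step 3: Normalization.** For $i\in T$, define $H_i=B_{a,z}L_{i,a}$. It has dimension $\ell/r$, and by (4) it does not depend on $a$. For $u\in T$, define the invertible maps

$$G_{a,u}=B_{a,u}B_{a,z}^{-1},\qquad\Phi_{u,a}=G_{1,u}^{-1}G_{a,u}.$$

Then $G_{a,u}H_i=B_{a,u}L_{i,a}$. For $u\ne i$, (4) gives $\Phi_{u,a}H_i=H_i$. For $u=i$, it shows that the sum $\sum_a\Phi_{i,a}H_i$ is direct. So any ordering of $T$ gives an $r$-spread sequence. $\blacksquare$

## Appendix B. Proofs

### B.1 Proof of Proposition 4.1

**Step 1: The flag counts intersections.** We first check by induction on $t$ that $F^t_0\supseteq F^t_1\supseteq\cdots$. This holds at time $0$. If it holds at time $t-1$, then $F^t_{j+1}\subseteq F^{t-1}_j\subseteq F^t_j$ for every $j\ge0$. Also $F_j^t=0$ for $j>t$, so all sums below are finite.

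Fix $t$ and write $W_j=F^{t-1}_j\cap H_t$. For $j\ge1$, the recursion and the nesting give

$$F^{t-1}_j+W_{j-1}=F^t_j,\qquad F^{t-1}_j\cap W_{j-1}=W_j. \tag{5}$$

Hence $\dim F^t_j-\dim F^{t-1}_j=\dim W_{j-1}-\dim W_j$. Summed over $j\ge1$, the right side telescopes to $\dim W_0=\dim(X\cap H_t)$. Summing over $t$ yields

$$\sum_{t=1}^m\dim(X\cap H_t)=\sum_{j=1}^h\dim F_j^m\le h\dim X .$$

**Step 2: The local dimension drop.** We prove (3) for $f_t(U)=\dim\mathcal A_t|_U$. Let $U\subseteq V$ be a subspace and put $W=U\cap H_t$.

The restriction map $\mathcal A_t|_U\to\mathcal A_t|_W$ is onto, so its kernel has dimension $f_t(U)-f_t(W)$. Since $\mathcal A_t\subseteq\mathcal A_{t-1}$, this kernel is contained in the corresponding kernel for $\mathcal A_{t-1}$. Thus

$$f_{t-1}(U)-f_{t-1}(W)\ge f_t(U)-f_t(W). \tag{6}$$

The space $\mathcal A_{t-1}$ is closed under composition, and by invariance it contains every $\Phi_{t,a}$. We therefore have a linear map

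$$(\mathcal A_t|_W)^r\to\mathcal A_{t-1}|_W,\qquad(\psi_1,\dots,\psi_r)\mapsto\sum_a\Phi_{t,a}\psi_a .$$

This map is injective. Indeed, suppose that the sum vanishes, and let $w\in W$. Since $W\subseteq H_t$ and $\mathcal A_t$ preserves $H_t$, every $\psi_aw$ lies in $H_t$. Independence then gives $\psi_aw=0$ for all $a$.

It follows that $f_{t-1}(W)\ge rf_t(W)$. Adding this to (6) proves (3).

**Step 3: The potential does not increase.** Put $\omega_0=1$ and $\omega_j=(r-1)r^{j-1}$ for $j\ge1$, so that $\Psi_t=\sum_{j\ge0}\omega_jf_t(F^t_j)$. These weights satisfy

$$\omega_1=(r-1)\omega_0,\qquad\omega_{j+1}-\omega_j=(r-1)\omega_j\quad(j\ge1). \tag{7}$$

Lemma A.1 and (5) give, for $j\ge1$,

$$f_t(F^t_j)\le f_t(F^{t-1}_j)+f_t(W_{j-1})-f_t(W_j).$$

Multiply by $\omega_j$ and sum over $j\ge 1$. Adding the term for $F_0^t=F_0^{t-1}$, we get

$$\begin{aligned}
\Psi_t&\le\sum_{j\ge0}\omega_jf_t(F^{t-1}_j)+\sum_{j\ge1}\omega_j\big(f_t(W_{j-1})-f_t(W_j)\big)\\
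&=\sum_{j\ge0}\omega_j\Big(f_t(F^{t-1}_j)+(r-1)f_t(W_j)\Big)\\
&\le\sum_{j\ge0}\omega_jf_{t-1}(F^{t-1}_j)=\Psi_{t-1}.
\end{aligned}$$

The equality in the second line uses (7). The last inequality is (3) with $U=F_j^{t-1}$.

**Step 4: The endpoints.** Initially, $\Psi_0=\dim\operatorname{Hom}(X,V)=\ell\dim X$. The identity belongs to $\mathcal A_m$, so $f_m(U)\ge1$ whenever $U\ne0$. Therefore

$$r^h=\sum_{j=0}^h\omega_j\le\Psi_m\le\Psi_0=\ell\dim X.$$

**Conclusion.** Steps 1 and 4 give the two inequalities. If every $H_t$ has dimension $\ell/r$, take $X=V$. Then $m\le rh$ and $r^h\le\ell^2$. Since $h$ is an integer, $m\le r\lfloor2\log_r\ell\rfloor$. $\blacksquare$

### B.2 Proof of Theorem 4.2

Partition the nodes into a set $P$ of size $r$, a single node $z$, and a set $T$ of size $k-1$. No pair is overloaded, so Lemma A.2 applies. Proposition 4.1 then gives $k-1\le r\lfloor2\log_r\ell\rfloor$. Hence $\lceil(k-1)/r\rceil\le2\log_r\ell$, which is the lower bound.

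For the upper bound we use the following result of Li, Wang, Hu and Ye (2024). For $k+1\le d\le n-1$ and $s=d-k+1$, over a sufficiently large finite field, there is a linear MSR code with $d$ helpers and $\ell=s^{\lceil n/(s+1)\rceil}$. Taking $d=n-1$ gives $s=r$, and

$$\Big\lceil \frac{n}{r+1}\Big\rceil=\Big\lceil\frac{k-1}{r+1}\Big\rceil+1.\qquad\blacksquare$$

### B.3 Proof of Theorem 4.4

**Sampling.** Put $M=r\lfloor2\tau\rfloor>0$ and $q=2M$. Then $q\le4r\tau\le k-1$, so Algorithm 2 can be run. Every possible output satisfies the hypothesis of Lemma A.2. By Proposition 4.1, we always have $|T|\le M$.

**Rejection.** Any two distinct positions of the sample hold a uniformly random ordered pair of distinct nodes. This pair is overloaded with probability $\delta$. Each position of $T_0$ is tested against $q+r$ other positions, so it is rejected with probability at most $(q+r)\delta$. Hence

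$$M\ge\mathbb E|T|\ge2M\big(1-(2M+r)\delta\big).$$

Using $M\le2r\tau$ and $\tau\ge1$, we obtain

$$\delta\ge\frac1{4M+2r}\ge\frac1{10r\tau}.$$

**Repair traffic.** If every helper sends either $\ell/r$ or $\ell$ symbols, the average traffic equals

$$\frac{(n-1)\ell}{r}\big(1+(r-1)\delta\big).$$

Since $r-1\ge r/2$, the factor in parentheses is at least $1+\frac1{20\tau}$. $\blacksquare$
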